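\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Vo}{V_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Near-optimal integer designs for MFMC]{Near-Optimal Integer Designs for Multifidelity Monte Carlo at Every Computational Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An algorithm is given which chooses the models, weights, and integer sample sizes of a multifidelity Monte Carlo (MFMC) estimator so that the budget is respected and the mean squared error is within a factor $1+\eps$ of the global minimum. It applies to any $k$ models and to any budget that pays for one high-fidelity evaluation, and it takes $O(k^2+\eps^{-5}\log^2(2/\eps))$ operations. Exact minimization is shown to be NP-hard. For a fixed list of models, sharp bounds relate the optimal integer number of high-fidelity samples to its relaxed value. These results strengthen the optimality theorem of Gruber, Gunzburger, Ju, and Wang, which holds only up to rounding and for models selected in advance.
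\end{abstract}

\maketitle

\section{Introduction}

Multifidelity Monte Carlo (MFMC) estimation lowers the cost of computing an expectation by moving most of the sampling from an expensive model to cheaper surrogates. Its standard form \cite{pwg} first selects models by exhaustive search, then solves for real-valued sample sizes, and finally rounds them down. This works well when every model is sampled many times. In large simulations, however, the budget may cover only a few high-fidelity runs, and integrality becomes a central part of the problem. Gruber, Gunzburger, Ju, and Wang \cite{ggjw} addressed this regime by raising sample sizes below one to one, in order, and redistributing what is left of the budget. Their main theorem states that each such step is optimal. The resulting guarantee does not cover the final rounding or the selection of models, and the error of the complete procedure can exceed the best possible by an arbitrarily large factor (see Remark~\ref{rem:loss}).

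The present work removes both qualifications. Algorithm~\ref{alg:main} is proved to come within a factor $1+\eps$ of the smallest error over all subsets and orderings of the models, all weights, and all integer sample sizes (Theorem~\ref{thm:main}). No relation between costs and correlations is assumed, and the operation count does not depend on the budget. A companion result treats a prescribed error tolerance (Theorem~\ref{thm:tol}). Unless $\mathrm P=\mathrm{NP}$, the exact optimum cannot be found in polynomial time, even under all the hypotheses of \cite{ggjw} (Theorem~\ref{thm:hard}). Finally, the rule that a relaxed sample size below one should be set to one is extended to a sharp two-sided statement about the fully integer problem at every budget (Theorem~\ref{thm:window}). The rule turns out to be valid when the high-fidelity model costs at least four times as much as each surrogate, and the factor four cannot be replaced by three.

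Some related work should be recalled first; a general account of multifidelity methods is found in \cite{survey}. The selection of levels in multilevel Monte Carlo was cast as an integer linear program in \cite{mortier}, for real sample sizes. Rounded MFMC allocations were applied to ice sheets in \cite{aretz}. More recently, \cite{stanley} solved the relaxed allocation problem by isotonic optimization, and \cite{clark} found the integer optimum for two models by enumeration. The closest work is that of Liang \cite{liang}, whose recursive rounding meets a given tolerance and is proved to cost no more than rounding up. Models are selected there beforehand, by a search which is exponential in the worst case. Liang observes that equal consecutive sample sizes waste effort, and identifies the joint choice of models and integer sample sizes as a problem outside the scope of that paper. This joint problem is the one solved below.

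Several tools are borrowed from discrete optimization. Dynamic programming over rounded values goes back to \cite{ibarra}. It was developed for constrained shortest paths in \cite{hassin}, for nonlinear knapsack problems in \cite{hochbaum}, and for paths with adjustable arc resources in \cite{lors}. What is added here is a path formulation of the joint MFMC problem, together with a closed-form treatment of all large sample sizes which makes the size of the dynamic program bounded independently of $k$. Similarly, comparing the gains from single samples is classical in survey allocation \cite{wright}, and general proximity theorems for separable convex programs appear in \cite{hs}. The exact ranges in Theorem~\ref{thm:window} appear to be new. The next section sets up the problem.

\section{Overview of the Integer MFMC Problem}\label{sec:overview}

Write $\N=\{1,2,\dots\}$. Let $f^1,\dots,f^k$ be real-valued models of a random input $Z$, with costs $w_i>0$, variances $0<\sigma_i^2<\infty$, and correlations $\rho_{1,i}$ with $f^1$. As in \cite{pwg,ggjw}, these quantities are taken as known. Let $\bar y^i_m$ be the average of $f^i$ over the first $m$ terms of one i.i.d.\ sequence of inputs. A \emph{design} consists of indices $i_1=1$ and $i_2,\dots,i_s\in\{2,\dots,k\}$, in any order and with repetition allowed, together with integers $1\le m_1\le\dots\le m_s$. It yields the unbiased estimator of $\mathbb E[f^1(Z)]$ given by
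\begin{equation}\label{eq:est}
\hat y=\bar y^1_{m_1}+\sum_{l=2}^s\alpha_l\big(\bar y^{i_l}_{m_l}-\bar y^{i_l}_{m_{l-1}}\big),
\end{equation}
whose cost is $c=\sum_l w_{i_l}m_l$ and whose mean squared error (MSE) is \cite{pwg}
\[
e(\hat y)=\frac{\sigma_1^2}{m_1}+\sum_{l=2}^s\Big(\frac1{m_{l-1}}-\frac1{m_l}\Big)\big(\alpha_l^2\sigma_{i_l}^2-2\alpha_l\rho_{1,i_l}\sigma_1\sigma_{i_l}\big).
\]
The weights $\alpha_l=\rho_{1,i_l}\sigma_1/\sigma_{i_l}$ are optimal for every design. Put $u_i=1-\rho_{1,i}^2$, $u_{k+1}=1$, and $i_{s+1}=k+1$. With these weights $e(\hat y)=\sigma_1^2V$, where
\begin{equation}\label{eq:V}
V=\sum_{l=1}^s\frac{u_{i_{l+1}}-u_{i_l}}{m_l}
=\frac1{m_s}+\sum_{l=2}^s u_{i_l}\Big(\frac1{m_{l-1}}-\frac1{m_l}\Big).
\end{equation}
The smallest MSE available for a budget $p\ge w_1$ is therefore $\sigma_1^2\Vo$, with
\begin{equation}\label{eq:joint}
\Vo=\min\{V:\text{designs with }c\le p\}\in(0,1].
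\end{equation}
Surrogates with $u_i=1$ are useless, and among surrogates with the same $u_i$ only a cheapest one is needed. After sorting, it may thus be assumed that
\[
0=u_1\le u_2<\dots<u_k<u_{k+1}=1.
\]

The problem considered in \cite{ggjw} is the restriction of \eqref{eq:joint} to a fixed list. With $\Delta_i=u_{i+1}-u_i$ and $p\ge\sum_iw_i$, it reads
\begin{equation}\label{eq:fixed}
\min\Big\{\sum_{i=1}^k\frac{\Delta_i}{m_i}:\ \bb m\in\N^k,\ m_1\le\dots\le m_k,\ \bb w\cdot\bb m\le p\Big\}.
\end{equation}
Call the list \emph{admissible} if $0<\Delta_1/w_1<\dots<\Delta_k/w_k$. For such a list, the relaxation of \eqref{eq:fixed} to positive real sample sizes has the solution \cite[Theorem 3.4]{pwg}
\begin{equation}\label{eq:relaxed}
m_i^*=\frac{p\sqrt{\Delta_i/w_i}}{\sum_j\sqrt{w_j\Delta_j}},
\end{equation}
with value $(\sum_j\sqrt{w_j\Delta_j})^2/p$. The model selection of \cite{pwg,ggjw} returns the admissible sublist for which this value is least. Any positive numbers $\Delta_i$ with sum one can occur: take $f^i=\sum_{j\ge i}\sqrt{\Delta_j}Z_j$ with independent standard normal $Z_j$.

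The main theorem of \cite[Theorem 3.3]{ggjw} asserts that $m_1=1$ is optimal for \eqref{eq:fixed} whenever $m_1^*<1$, and likewise for each later entry once its predecessors are fixed at one. Its proof allows the subsequent entries to be real, so that it establishes this for a partially relaxed problem. The fully integer statement is settled in Section~\ref{sec:window}.

\begin{remark}\label{rem:loss}
Both model selection and rounding can lose a great deal. Let $\delta>0$ be small.

First take $\bb w=(1,\frac14,\delta)$, $(u_2,u_3)=(\delta^2,\delta)$, and $p=\frac54+\delta$. The sum $\sum_j\sqrt{w_j\Delta_j}$ is asymptotic to $\frac32\sqrt\delta$ for the full list and to $2\sqrt\delta$ for $(f^1,f^3)$, and it stays away from zero for the other two sublists. All three models are therefore selected. The only feasible point of \eqref{eq:fixed} is $(1,1,1)$, with $V=1$. Yet $(f^1,f^3)$ with sizes $(1,\lceil1/(4\delta)\rceil)$ is affordable and has $V\le5\delta$.

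Next take $\bb w=(1,\delta^3)$, $u_2=\delta$, and $p=2+\delta$. Then $1<m_1^*<2$, so rounding down gives $V>\delta$, while $f^1$ alone gives $V=\frac12$. The sizes $(2,\lfloor\delta^{-2}\rfloor)$ give $V=\delta/2+O(\delta^2)$. Hence, even if the rounding procedure is run on every sublist, a factor approaching two can be lost.
\end{remark}

\section{A Near-Optimal MFMC Algorithm}\label{sec:alg}

The first step is to dispose of the ordering constraints on the sample sizes. A \emph{path} from $i$ to $j$, where $1\le i\le j\le k+1$, is a sequence $i=i_1<\dots<i_{s+1}=j$ with a real \emph{size} $m_l>0$ attached to each arc $(i_l,i_{l+1})$. The sizes need not increase, and the path is \emph{integral} if they are integers. Its cost is $c=\sum_lw_{i_l}m_l$, and its error $V$ is the first sum in \eqref{eq:V}. Both vanish for the empty path and add under concatenation.

\begin{lemma}\label{lem:prune}
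Each of the following can be achieved by deleting entries $(i_l,m_l)$ with $2\le l\le s$, without increasing $c$ or $V$.
\begin{enumerate}[(a)]
\item Any path can be turned into a path with the same endpoints and first size, and with strictly increasing sizes.
\item Any design can be turned into a path from $1$ to $k+1$ with strictly increasing sizes.
\end{enumerate}
In particular, $\Vo$ is the least error of an integral path from $1$ to $k+1$ with $c\le p$.
\end{lemma}

\begin{proof}
Deleting entry $l$ lowers the cost and changes $V$ by
\[
(u_{i_{l+1}}-u_{i_l})\Big(\frac1{m_{l-1}}-\frac1{m_l}\Big).
\]
In a path the first factor is nonnegative, so any entry with $m_l\le m_{l-1}$ may be deleted. One scan from left to right gives (a). In a design the second factor is nonnegative, so any entry with $i_l\ge i_{l+1}$ may be deleted. Repeating this produces a path, and (a) then gives (b). The last claim follows because an integral path from $1$ to $k+1$ with increasing sizes is a design.
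\end{proof}

Paths with real sizes are easy to optimize. Define, in $O(k^2)$ operations,
\begin{equation}\label{eq:S}
a_{ij}=\sqrt{w_i(u_j-u_i)},\qquad S_{k+1}=0,\qquad S_i=\min_{j>i}\,(a_{ij}+S_j).
\end{equation}
By the Cauchy--Schwarz inequality, every path from $j$ to $k+1$ satisfies $Vc\ge S_j^2$. If $2\le j\le k$ and $b>0$, equality holds with $c=b$ for a path which follows the minimizers in \eqref{eq:S} and has sizes
\begin{equation}\label{eq:tail}
m_l=\frac{b\,a_{i_li_{l+1}}}{w_{i_l}S_j}.
\end{equation}
These sizes may be small, so that they cannot be rounded directly. The remedy is to put one arc of integer size in front of them. For $M\in\N$, $i\le k$, and $b\ge0$, let
\begin{equation}\label{eq:T}
T_M(i,b)=\min\Big\{\frac{u_j-u_i}{m}+\frac{S_j^2}{b-w_im}:\ j>i,\ m\in\N,\ M\le m\le b/w_i\Big\}.
\end{equation}
Here $0/0=0$, a positive number divided by zero is $\infty$, and $\min\emptyset=\infty$. Also set $T_M(k+1,b)=0$.

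\begin{lemma}\label{lem:tail}
Let $M\in\N$, $i\le k$, and $b\ge0$.
\begin{enumerate}[(a)]
\item Every integral path from $i$ to $k+1$ with $c\le b$ and first size at least $M$ has $V\ge T_M(i,b)$.
\item If $T_M(i,b)<\infty$, some integral path from $i$ to $k+1$ has $c\le b$ and $V\le(1+1/M)T_M(i,b)$.
\end{enumerate}
Given \eqref{eq:S}, both $T_M(i,b)$ and the path in \textup{(b)} can be computed in $O(k)$ operations.
\end{lemma}

\begin{proof}
For (a), let the first arc be $(i,j)$, with size $m$. The rest of the path costs at most $b-w_im$, so its error is at least $S_j^2/(b-w_im)$.

For (b), let $(j,m)$ attain \eqref{eq:T}. Take the arc $(i,j)$ with size $m$ and, if $j\le k$, append the path \eqref{eq:tail} of cost $b-w_im$. The result has $c\le b$ and $V=T_M(i,b)$. After Lemma~\ref{lem:prune}(a) is applied, all sizes are at least $m\ge M$. Rounding them down does not raise the cost, and it multiplies each term of $V$ by at most $1+1/M$.

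For fixed $j$, the expression in \eqref{eq:T} is nonincreasing in $m$ up to $m^\circ=ba_{ij}/(w_i(a_{ij}+S_j))$ and nondecreasing afterwards. Only $\max\{M,\lfloor m^\circ\rfloor\}$ and $\max\{M,\lceil m^\circ\rceil\}$ need to be tried, which gives the operation count.
\end{proof}

The case $M=1$ already gives a design within a factor two of the optimum, since
\begin{equation}\label{eq:Lambda}
\Lambda\le\Vo\le2\Lambda,\qquad\text{where }\Lambda:=T_1(1,p).
\end{equation}
To do better, the arcs with size below $M$ must be chosen with more care. There are fewer than $M$ of them, and they can be drawn from a set of models whose cardinality is bounded in terms of $M$. This leads to Algorithm~\ref{alg:main}. In the operation counts below, arithmetic, comparisons, square roots, and integer parts have unit cost, and the model evaluations themselves are not included.

\begin{algorithm}[!ht]
\caption{Joint Model Selection and Integer Sampling}\label{alg:main}
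\begin{algorithmic}[1]
\Require Costs $w_i$, sorted values $u_i$, a budget $p\ge w_1$, and $0<\eps\le1$.
\State Set $M=\lceil6/\eps\rceil$. Compute $S_1,\dots,S_{k+1}$ and $\Lambda=T_1(1,p)$.
\State Cut $[0,4M\Lambda]$ into intervals at the points $(\Lambda/M)(1+1/M)^r$, $r=0,1,\dots$. From each interval keep one cheapest surrogate whose $u_i$ lies there, if any. Let $R$ consist of $1$ and the indices kept.
\State Set $h=\min\{|R|,M\}$, $\eta=\Lambda/(hM)$, and $E=h(4M+2)$.
\State Set $C(1,q)=0$ for $0\le q\le E$, and $C(\cdot,q)=\infty$ for $q<0$. For $j>1$ in $R\cup\{k+1\}$, in increasing order, and integers $0\le q\le E$, compute
\[
C(j,q)=\min_{i\in R,\ i<j}\ \min_{m\in\N,\ m<M}\Big\{C\Big(i,\,q-\Big\lceil\frac{u_j-u_i}{m\eta}\Big\rceil\Big)+w_im\Big\}.
\]
\State Among $i\in R\cup\{k+1\}$ and $q\in\{0,h,2h,\dots,E\}$ with $C(i,q)\le p$, minimize the score
\[
q\eta+T_M\big(i,\,p-C(i,q)\big).
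\]
\State Take a path attaining $C(i,q)$. If $i\le k$, append the path of Lemma~\ref{lem:tail}(b) with $b=p-C(i,q)$.
\State Apply Lemma~\ref{lem:prune}(a) and \Return the resulting design, with weights $\alpha_l=\rho_{1,i_l}\sigma_1/\sigma_{i_l}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any models $f^1,\dots,f^k$, any budget $p\ge w_1$, and any $0<\eps\le1$, Algorithm~\ref{alg:main} returns a design of cost at most $p$ whose estimator satisfies
\[
e(\hat y)\le(1+\eps)\,\sigma_1^2\Vo.
\]
That is, its MSE is within a factor $1+\eps$ of that of every estimator \eqref{eq:est} of cost at most $p$. The number of operations is
\[
O\Big(k^2+\eps^{-2}\min\big\{k^3,\ \eps^{-3}\log^2(2/\eps)\big\}\Big).
\]
\end{theorem}

\begin{proof}
By induction on $j$, the value $C(j,q)$ is the least cost of an integral path from $1$ to $j$ whose arcs start in $R$, whose sizes are below $M$, and whose \emph{rounded error}
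\[
\sum_l\Big\lceil\frac{u_{i_{l+1}}-u_{i_l}}{m_l\eta}\Big\rceil
\]
is at most $q$. Such a path has $V\le q\eta$. By Lemmas~\ref{lem:prune} and~\ref{lem:tail}(b), the output therefore costs at most $p$, and its error is at most $1+1/M$ times the least score. It remains to exhibit a small score.

Start from an optimal design, and replace each surrogate having $u_i\le4M\Lambda$ by the one kept from its interval. The cost does not increase, and the new value of $u_i$ is at most $(1+1/M)u_i+\Lambda/M$. In the second expression of \eqref{eq:V}, the coefficients of the $u_{i_l}$ are nonnegative and sum to less than one. Hence Lemma~\ref{lem:prune}(b) and \eqref{eq:Lambda} give an integral path $P$ from $1$ to $k+1$ with strictly increasing sizes, $c(P)\le p$, and
\[
V(P)\le(1+1/M)\Vo+\Lambda/M\le(1+2/M)\Vo\le4\Lambda.
\]
Moreover, every index $j\le k$ on $P$ with $u_j\le4M\Lambda$ belongs to $R$.

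Split $P$ into the initial part $H$ formed by the arcs of size below $M$ and the remainder $P'$. Either part may be empty. Let $i$ be the index at which they meet. For any index $j$ on $H$, including $i$, the increments of $u$ along $H$ up to $j$ sum to $u_j$, so that $u_j\le MV(H)\le4M\Lambda$. All indices on $H$ thus lie in $R\cup\{k+1\}$. Since its sizes are distinct, $H$ has at most $h$ arcs, and its rounded error is at most $V(H)/\eta+h$. Round the latter up to a multiple $q$ of $h$. Then
\[
q\le V(H)/\eta+2h\le E,\qquad C(i,q)\le c(H)\le p-c(P').
\]
Lemma~\ref{lem:tail}(a) gives $T_M(i,p-C(i,q))\le V(P')$, which is trivial if $i=k+1$. The score of $(i,q)$ is consequently at most
\[
V(H)+2h\eta+V(P')=V(P)+2\Lambda/M\le(1+4/M)\Vo.
\]
The error bound follows from $(1+1/M)(1+4/M)\le1+6/M\le1+\eps$.

For the operation count, let $K=|R|$. Line~2 creates $O(M\log M)$ intervals, so $K\le k$ and $K=O(M\log M)$. Sorting and lines 1--3 take $O(k^2+M\log M)$ operations. Line~4 takes $O(K^2ME)=O(K^2hM^2)$. Line~5 evaluates $T_M$ at $O(KM)$ points, which takes $O(kKM)=O(k^2+K^2M^2)$, and the last two lines take $O(k)$. Since $h\le\min\{K,M\}$, the total is as claimed.
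\end{proof}

\begin{remark}\label{rem:bits}
Exact square roots are not needed. For rational $w_i,u_i,p$, take $M=\lceil12/\eps\rceil$, and replace each $a_{ij}$ by a rational number in $[a_{ij},(1+1/M)a_{ij}]$. Let $\tilde S_j$ and $\tilde T_M$ be the resulting quantities; the minimizing $m$ in \eqref{eq:T} can be found by bisection, by convexity. The path \eqref{eq:tail} still costs $b$ and has $V\le\tilde S_j^2/b$. Thus Lemma~\ref{lem:tail}(b) holds for $\tilde T_M$, and $\tilde T_M\le(1+1/M)^2T_M$. With $\Lambda=\tilde T_1(1,p)/(1+1/M)^2$, the bounds $\Lambda\le\Vo$ and $V(P)\le4\Lambda$ persist, and the proof gives the factor $(1+1/M)^3(1+4/M)\le1+\eps$. The running time is then polynomial in $1/\eps$ and the bit length of the input.
\end{remark}

The path formulation also handles the problem of \cite{liang}, in which the tolerance is a hard constraint and the cost is minimized.

\begin{theorem}\label{thm:tol}
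Let $v>0$, $0<\eps\le1$, and let $p_v$ be the least cost of a design with $V\le v$. A design with $V\le v$ and $c\le(1+\eps)p_v$ can be computed in $O(k^4/\eps^2)$ operations.
\end{theorem}

\begin{proof}
With the conventions of \eqref{eq:T}, let
\[
\Gamma=\min\Big\{w_1m+\frac{S_j^2}{v-u_j/m}:\ j>1,\ m\in\N,\ m\ge u_j/v\Big\}.
\]
For each $j$ the expression is convex in $m$ with real minimizer $a_{1j}(a_{1j}+S_j)/(w_1v)$, so $\Gamma$ is found in $O(k^2)$ operations. Splitting off the first arc of an optimal path shows that $\Gamma\le p_v$. Conversely, a minimizing pair $(j,m)$ and \eqref{eq:tail} give a path with $c=\Gamma$ and $V\le v$. After Lemma~\ref{lem:prune}(a) its sizes are at least one, and rounding them up at most doubles the cost. Hence $p_v\le2\Gamma$.

Put $\eta=\eps\Gamma/k$. For integers $0\le q\le2k/\eps+k$, let $U(j,q)$ be the least error of an integral path from $1$ to $j$ with $\sum_l\lceil w_{i_l}m_l/\eta\rceil\le q$. Then $U(1,q)=0$, and
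\[
U(j,q)=\min\Big\{U(i,q-r)+\frac{u_j-u_i}{\lfloor r\eta/w_i\rfloor}:\ i<j,\ r\in\N,\ w_i/\eta\le r\le q\Big\}.
\]
The table takes $O(k^4/\eps^2)$ operations to fill. An optimal path has at most $k$ arcs, so the least $q$ with $U(k+1,q)\le v$ satisfies $q\le p_v/\eta+k$ and lies within the table. The corresponding path costs at most $q\eta\le p_v+\eps\Gamma\le(1+\eps)p_v$. Lemma~\ref{lem:prune}(a) turns it into a design.
\end{proof}

It is natural to ask whether $\eps$ can be taken to be zero in Theorem~\ref{thm:main}. The following result answers this negatively unless $\mathrm P=\mathrm{NP}$, even in the setting of \cite{ggjw}.

\begin{theorem}\label{thm:hard}
Problems \eqref{eq:joint} and \eqref{eq:fixed} with rational data are NP-hard. This remains true when $w_1>\dots>w_k$, $p\ge\sum_iw_i$, $m_1^*<1$, and the full list is admissible and is the unique output of model selection. Unless $\mathrm P=\mathrm{NP}$, neither problem can be solved to within a factor $1+\eps$ in time polynomial in the input length and $\log(1/\eps)$.
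\end{theorem}

\begin{proof}
Given distinct positive integers $w_2>\dots>w_k$ and an integer $1\le B\le\sum_{j\ge2}w_j$, it is NP-complete to decide whether a subset of them sums to $B$ \cite[Section 34.5.5]{clrs}. Put $w_1=w_2+1$, $W=\sum_{j\ge1}w_j$, and $y_j=(4W)^{j-1}$. Define
\[
d_1=\frac{w_1}4,\quad c_1=\frac{5w_1}4,\qquad d_j=w_jy_j(y_j+1),\quad c_j=w_j(2y_j+1)\quad(j\ge2).
\]
Let $d=\sum_jd_j$, $\Delta_j=d_j/d$, and $p=\sum_jw_jy_j+B$. These numbers have polynomial bit length, and the list is admissible.

For an arc $(i,j+1)$ with integer size $m$, where $i\le j$, define the \emph{excess}
\[
\frac{d_i+\dots+d_j}{m}+w_im-(c_i+\dots+c_j).
\]
If $i=j=1$, the excess is nonnegative and vanishes only at $m=1$. If $i=j\ge2$, it equals $w_j(m-y_j)(m-y_j-1)/m$, which is nonnegative and vanishes only for $m\in\{y_j,y_j+1\}$. If $i<j$, then $w_i\ge w_j+1$, and so
\begin{equation}\label{eq:skip}
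2\sqrt{w_i(d_i+\dots+d_j)}\ge2y_j\sqrt{w_j(w_j+1)}\ge\big(2w_j+\tfrac45\big)y_j>2w_jy_j+3Wy_{j-1}\ge c_i+\dots+c_j.
\end{equation}
By the arithmetic--geometric mean inequality, the excess is positive in this case.

Since $2\sqrt{w_ld_l}\le c_l$ for all $l$, inequality \eqref{eq:skip} also shows that omitting models strictly increases the selection criterion. The full list is therefore selected. In addition,
\[
2\sum_j\sqrt{w_jd_j}>w_1+2\sum_{j\ge2}w_jy_j\ge p,
\]
so \eqref{eq:relaxed} gives $m_1^*=p/(2\sum_j\sqrt{w_jd_j})<1$.

Now let $V_0=(\sum_jc_j-p)/d$. For an integral path from $1$ to $k+1$ with $c\le p$, the quantity $d(V-V_0)$ equals $p-c$ plus the sum of the excesses of its arcs. It is nonnegative. It vanishes exactly when all models are used, $m_1=1$, $m_j-y_j\in\{0,1\}$ for $j\ge2$, and $\sum_{j\ge2}w_j(m_j-y_j)=B$. Such sizes are increasing, so the minimum of either problem equals $V_0$ if and only if the required subset exists.

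Finally, $p-c$ is an integer, and the excess of an arc is a multiple of $1/(4m)$ with $m\le p$. If no subset exists, then $V\ge V_0+1/(4pd)$ for every feasible design. If one exists, then the minimum is $V_0\le1$. A solution with $\eps=1/(8pd)$ distinguishes the two cases.
\end{proof}

\section{The Optimal Number of High-Fidelity Samples}\label{sec:window}

Attention now returns to the fixed-list problem \eqref{eq:fixed}, and to the question of how much the relaxed value $m_1^*$ reveals about an integer solution. The answer depends on a bound $\gamma\in(0,1]$ for the relative cost of the surrogates. For $n\in\N$, define
\[
\tau_n=\min_{t\in\N}\Big(t+\frac{n\gamma}{t}\Big).
\]
Comparing the least minimizer $t$ with $t-1$, and testing the values $1$ and $\lceil\sqrt{n\gamma}\rceil$, gives
\begin{equation}\label{eq:tau}
t(t-1)<n\gamma,\qquad \tau_n>2t-1,\qquad 2\sqrt{n\gamma}\le\tau_n\le\min\{1+n\gamma,\ 1+2\sqrt{n\gamma}\}.
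\end{equation}

\begin{theorem}\label{thm:window}
Suppose that the list is admissible, $p\ge\sum_jw_j$, and $w_j\le\gamma w_1$ for all $j\ge2$. Let $x=m_1^*$ and $N=\lfloor x\rfloor$, and let $n$ be the first entry of any solution of \eqref{eq:fixed}. Then
\begin{align}
x^2&>\frac{n^2}{n+1}\,(n+\gamma-\tau_n),\label{eq:L}\\
\frac{N}{N+1}\,x^2&<n\,(n+\gamma+\tau_n).\label{eq:U}
\end{align}
Conversely, let $1/\gamma$ be an integer, and let $x>0$ and $n\in\N$ satisfy \eqref{eq:L} and \eqref{eq:U}. Then there is an instance as above, with strictly decreasing costs, for which $m_1^*=x$ and every solution of \eqref{eq:fixed} has $m_1=n$.
\end{theorem}

\begin{proof}
Scale the costs so that $w_1=1$, and write $x_j=m_j^*$. By \eqref{eq:relaxed}, problem \eqref{eq:fixed} amounts to minimizing
\[
F(\bb m)=\sum_j\frac{w_jx_j^2}{m_j}
\]
over nondecreasing $\bb m\in\N^k$ with $\bb w\cdot\bb m\le\bb w\cdot\bb x=p$. Any positive costs and any $0<x_1<\dots<x_k$ arise from an admissible list, by taking $\Delta_j$ proportional to $w_jx_j^2$. The proof will use the identities
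\begin{equation}\label{eq:ident}
n+\gamma\pm\Big(t+\frac{n\gamma}t\Big)=\frac{(n\pm t)(t\pm\gamma)}{t}.
\end{equation}
For the first two steps, let $\bb m$ be feasible with $m_1=n$, and let $t$ be the least minimizer defining $\tau_n$.

\emph{Step 1: if \eqref{eq:L} fails, then $\bb m$ is not optimal.} In this case \eqref{eq:ident} shows that $t<n$, and that lowering $m_1$ to $n-t$ raises $F$ by
\[
\frac{x^2t}{n(n-t)}\le G:=\frac{n(t-\gamma)}{n+1}.
\]
By \eqref{eq:tau}, $x^2\le n^2(1-\frac{2t-\gamma}{n+1})$. The inequality $\sqrt{1-z}\le1-z/2$ then gives $n-x>G$. Feasibility of $\bb m$ implies that $\sum_{j\ge2}w_j(x_j-m_j)\ge n-x$.

Spend the freed amount $t$ as follows. For $j=k,k-1,\dots,2$ in turn, raise $m_j$ in unit steps to $\max\{m_j,\lceil x_j\rceil\}$, but halt just before the first step that would bring the total spending above $t$. The targets are nondecreasing in $j$, so the vector remains feasible. A step from $l$ to $l+1$ has $n\le l<x_j$, and it lowers $F$ by
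\[
\frac{w_jx_j^2}{l(l+1)}>\frac{n}{n+1}\,w_j.
\]
If the process halts early, it has spent more than $t-\gamma$, and $F$ drops by more than $G$. Otherwise, in terms of the original entries, $F$ drops by at least
\[
\sum_{j\ge2,\ m_j<x_j}w_jx_j^2\Big(\frac1{m_j}-\frac1{x_j}\Big)\ge\sum_{j\ge2,\ m_j<x_j}w_j(x_j-m_j)\ge n-x>G.
\]
In both cases the new vector is better than $\bb m$.

\emph{Step 2: if \eqref{eq:U} fails, then $\bb m$ is not optimal.} Now $N\ge1$, and \eqref{eq:tau} gives
\[
N(N+1)>\frac N{N+1}x^2\ge n(n+\gamma+\tau_n)>(n+t-1)(n+t).
\]
Hence $N\ge n+t$. Put $\kappa=(N+1)/N$, let $m_j'=\max\{m_j,n+t\}$, and let $A=\bb w\cdot(\bb m'-\bb m)$. By \eqref{eq:ident}, the change in the first entry lowers $F$ by $x^2t/(n(n+t))\ge\kappa(t+\gamma)$. Any other entry that changes lowers $F$, per unit of added cost, by
\[
\frac{x_j^2}{m_j(n+t)}\ge\frac{N^2}{(N-1)N}>\kappa.
\]
Therefore $F(\bb m')\le F(\bb m)-\kappa(A+\gamma)$.

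To restore the budget, take $j=2,3,\dots,k$ in turn and lower $m_j'$ in unit steps to $\min\{m_j',\lfloor x_j\rfloor\}$, stopping as soon as the cost is at most $p$. This must happen, because the final targets lie below $\bb x$ componentwise. The vector stays nondecreasing, since the targets are nondecreasing and at least $n+t$. Before the last step less than $A$ has been removed from the cost, so the total removed is less than $A+\gamma$. A step from $l$ to $l-1$ has $l>x_j\ge N$, and it raises $F$ by $w_jx_j^2/(l(l-1))<\kappa w_j$. The resulting feasible vector is again better than $\bb m$.

\emph{Step 3: the converse when $x<n$.} Both remaining steps use the secant inequality
\begin{equation}\label{eq:secant}
\frac1l\ge\frac1r-\frac{l-r}{r(r+1)}\qquad(l,r\in\N),
\end{equation}
which is equivalent to $(l-r)(l-r-1)\ge0$ and is an equality for $l\in\{r,r+1\}$. By \eqref{eq:L} and \eqref{eq:ident}, an integer $K$ can be fixed so large that $y=n+(n-x)/(K\gamma)$ satisfies
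\begin{equation}\label{eq:gap1}
\frac{x^2t}{n(n-t)}>\frac{y^2(t-\gamma)}{n(n+1)}\qquad(t=1,\dots,n-1).
\end{equation}
For small $\delta>0$, take $k=K+2$, $w_j=\gamma-j\delta^2$ for $2\le j\le K+1$, and $w_k=\delta$. Let $\bb m^0=(n,\dots,n)$ and $p=\bb w\cdot\bb m^0$. Set $x_1=x$ and $x_j=y_\delta+j\delta$ for $j\ge2$, with $y_\delta$ determined by $\bb w\cdot\bb x=p$. Then $x_j=y+O(\delta)$ for $j\ge2$, and $\bb x$ is strictly increasing.

A feasible $\bb m\ne\bb m^0$ has $m_1=n-t$ with $1\le t<n$. Its entries $m_2,\dots,m_{K+1}$ are bounded independently of $\delta$, so all error terms below are uniform in $\bb m$. Put $D=\sum_{j=2}^{K+1}(m_j-n)$. If $\gamma D\ge t$, then some $m_j$ exceeds $n$ and hence $m_k\ge n+1$. This would give $\bb w\cdot(\bb m-\bb m^0)\ge\delta-O(\delta^2)>0$, contrary to feasibility. Since $1/\gamma$ is an integer, it follows that $\gamma D\le t-\gamma$. The last model contributes at least $-O(\delta)$ to $F(\bb m)-F(\bb m^0)$, so \eqref{eq:secant} with $r=n$ and \eqref{eq:gap1} give
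\[
F(\bb m)-F(\bb m^0)\ge\frac{x^2t}{n(n-t)}-\frac{y^2(t-\gamma)}{n(n+1)}-O(\delta)>0.
\]
Thus $\bb m^0$ is the unique solution for small $\delta$.

\emph{Step 4: the converse when $x\ge n$.} By \eqref{eq:U} and \eqref{eq:ident}, $K$ can be fixed so large that $y=N+1-(x-n)/(K\gamma)$ exceeds $x$ and satisfies
\begin{equation}\label{eq:gap2}
\frac{y^2(t+\gamma)}{N(N+1)}>\frac{x^2t}{n(n+t)}\qquad(t=1,\dots,N+1-n).
\end{equation}
Take $k=K+1$, $w_j=\gamma-\delta-j\delta^2$ for $j\ge2$, and $\bb m^0=(n,N+1,\dots,N+1)$. Define $p$ and $\bb x$ as in Step~3, so that again $x_j=y+O(\delta)$ for $j\ge2$.

Let $\bb m$ be feasible with $m_1=n+t$ and $t\ne0$. Its entries are bounded independently of $\delta$, and $t\le N+1-n$. With $D=\sum_{j\ge2}(N+1-m_j)$, the budget constraint reads
\[
t-(\gamma-\delta)D+O(\delta^2)\le0.
\]
For small $\delta$ this forces $\gamma D\ge t$. If $t>0$, equality is impossible, and so $\gamma D\ge t+\gamma$. Inequality \eqref{eq:secant} with $r=N$ gives
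\[
F(\bb m)-F(\bb m^0)\ge\frac{y^2\gamma D}{N(N+1)}-\frac{x^2t}{n(n+t)}-O(\delta).
\]
For $t>0$ this is positive by \eqref{eq:gap2}. For $t<0$, the bounds $y\le N+1$ and $x\ge N\ge n\ge2$ show that it is at least $|t|\big(\frac n{n-1}-\frac{n+1}n\big)-O(\delta)$, which is also positive. Every solution therefore has $m_1=n$.
\end{proof}

\begin{corollary}\label{cor:window}
Under the hypotheses of Theorem~\ref{thm:window}, every solution of \eqref{eq:fixed} has the following properties.
\begin{enumerate}[(a)]
\item If $m_1^*\le\sqrt{4(1-\gamma)/3}$, then $m_1=1$.
\item If $\gamma(m_1^*+1)^2\le1$, then $m_1\in\{\lfloor m_1^*\rfloor,\lceil m_1^*\rceil\}$.
\item $|m_1-m_1^*|\le\sqrt{\gamma m_1}+O(1)$, with an absolute constant.
\end{enumerate}
When $1/\gamma$ is an integer, the threshold in \textup{(a)} cannot be increased, and \textup{(c)} is attained in both directions up to the term $O(1)$.
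\end{corollary}

\begin{proof}
Since $\tau_n\le1+n\gamma$, the theorem gives
\begin{equation}\label{eq:weak}
x^2>\frac{n^2(n-1)}{n+1}(1-\gamma),\qquad \frac N{N+1}x^2<n(n+1)(1+\gamma).
\end{equation}
The factor $n^2(n-1)/(n+1)$ is increasing for real $n\ge1$ and equals $4/3$ at $n=2$, which proves (a). As $\tau_2=1+2\gamma$, every $x$ with $\sqrt{4(1-\gamma)/3}<x<2$ satisfies \eqref{eq:L} and \eqref{eq:U} with $n=2$. This proves that the threshold is sharp.

In (b), $1-\gamma\ge x(x+2)/(x+1)^2$. If $n\ge x+1$, the first inequality of \eqref{eq:weak} gives $x^2>x^2$. If $n\le N-1$, the second gives $1+\gamma>N^2/(N^2-1)$, so that $\gamma>1/(x+1)^2$. Both are impossible.

For (c), the function $x^2\lfloor x\rfloor/(\lfloor x\rfloor+1)$ is nondecreasing and lies between $x(x-1)$ and $x^2$. The values of $x$ permitted by \eqref{eq:L} and \eqref{eq:U} thus form an interval. Its upper endpoint is $\sqrt{n(n+\gamma+\tau_n)}+O(1)$, and its lower endpoint is $n\sqrt{1-z}$ with $z=(\tau_n+1-\gamma)/(n+1)\in[0,1]$. By \eqref{eq:tau}, these are $n\pm\sqrt{\gamma n}+O(1)$. Both the bound and its sharpness follow.
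\end{proof}

If $m_1=\dots=m_{i-1}=1$ are fixed, the remaining entries solve a problem of the same form with budget $p-\sum_{j<i}w_j$. The theorem and corollary therefore apply to $m_i$ as well, with $\gamma$ bounding $w_j/w_i$ for $j>i$. For $\gamma\le1/4$, Corollary~\ref{cor:window}(a) yields the conclusions of \cite[Theorem 3.3]{ggjw} for the fully integer problem. For $\gamma<1/4$ it also covers relaxed values above one, up to a threshold which tends to $2/\sqrt3$ as $\gamma\to0$. Part (b) gives a condition under which the floor-or-ceiling rule suggested in \cite{ggjw} is valid, and part (c) shows that some condition is needed.

\begin{remark}
For $\gamma=1/3$, $1/2$, and $1$, the sharp thresholds in (a) are $\sqrt{8/9}$, $\sqrt{2/3}$, and $0$, so the rule that $m_1^*<1$ implies $m_1=1$ can fail. A small example is
\[
\bb w=(100,99,2),\qquad(\Delta_1,\Delta_2,\Delta_3)=(0.02,0.96,0.02),\qquad p=402.
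\]
This list is admissible, and $m_1^*\approx0.50$. If $m_1=1$, the budget forces $m_2\le2$, and then $V>1/2$. The only other feasible point is $(2,2,2)$, which has $V=1/2$ and is thus the unique solution. Neither this list nor those in Steps 3 and 4 are claimed to be outputs of model selection. For such outputs the bounds of Theorem~\ref{thm:window} hold, but their sharpness is not asserted.
\end{remark}

\section{Numerical Examples}

The two benchmarks of \cite[Section 4]{ggjw} show that the losses in Remark~\ref{rem:loss} are not confined to artificial data. The values in Table~\ref{tab:ex} are direct evaluations of \eqref{eq:V} with the costs and correlations reported there, and the models are numbered as in that paper. No simulation is involved. Each alternative is a feasible design, so its error bounds $\Vo$ from above. By Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} does at least as well up to the factor $1+\eps$.

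\begin{table}[!ht]
\caption{Normalized MSE of the allocations of \cite{ggjw} and of alternatives within the same budget. A zero indicates an omitted model.}\label{tab:ex}
\small\centering
\begin{tabular}{lcccccc}\toprule
Problem & $p/w_1$ & Sizes in \cite{ggjw} & $V$ & Alternative & $V$ & Ratio\\\midrule
Short column & 2 & $(1,1,10)$ & 0.10245 & $(1,0,20)$ & 0.05259 & 1.95\\
$(f^1,f^2,f^5)$ & 4 & $(1,1,50)$ & 0.02267 & $(1,0,60)$ & 0.01934 & 1.17\\
 & 8 & $(1,1,120)$ & 0.01103 & $(2,0,120)$ & 0.00967 & 1.14\\
 & 16 & $(1,4,258)$ & 0.00463 & $(1,4,260)$ & 0.00460 & 1.01\\\midrule
Burgers & 2 & $(1,1,4)$ & 0.25350 & $(1,0,5)$ & 0.20373 & 1.24\\
$(f^1,f^4,f^2)$ & 4 & $(1,1,15)$ & 0.07102 & $(1,0,16)$ & 0.06687 & 1.06\\\bottomrule
\end{tabular}
\end{table}

\subsection{Short column}
The selected models have costs $(100,50,5)$, and the surrogates have $u\approx1.071\times10^{-4}$ and $2.723\times10^{-3}$. At the three smallest budgets, the allocation of \cite{ggjw} pays for one evaluation of $f^2$, whose correction term in \eqref{eq:est} is then identically zero. At $p=2w_1$, omitting that model nearly halves the MSE. At $p=8w_1$, the alternative uses two high-fidelity samples although $m_1^*\approx0.31$. This is consistent with Corollary~\ref{cor:window}, since the list of models has changed.

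\subsection{Inviscid Burgers equation}
Here the costs are proportional to $(30.5625,6.3854,5.5174)$, and the surrogates have $u\approx9.86\times10^{-6}$ and $4.663\times10^{-3}$. Omitting a model again helps at the smallest budgets. For the fixed list, one may take $\gamma=0.21$, and $m_1^*<0.44$ whenever $p\le64w_1$. Corollary~\ref{cor:window}(a) thus certifies that the single high-fidelity sample used in \cite{ggjw} is exactly optimal for \eqref{eq:fixed} at all the budgets considered there.

\section{Conclusion}

The joint choice of models and integer sample sizes in MFMC has been shown to be NP-hard, and to be solvable to any relative accuracy in polynomial time at every feasible budget. This replaces optimality up to rounding, for a preselected list, by a guarantee against every estimator of the form \eqref{eq:est}. For a fixed list, the possible pairs of relaxed and optimal high-fidelity sample sizes have been bounded, and determined exactly when $1/\gamma$ is an integer. All of these results treat the costs and correlations as known. The effect of estimating them from a small pilot sample, and the extension to estimators with non-nested samples, are not addressed here.

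\begin{thebibliography}{99}
\bibitem{pwg} B.~Peherstorfer, K.~Willcox, and M.~Gunzburger, ``Optimal model management for multifidelity Monte Carlo estimation,'' \emph{SIAM J. Sci. Comput.}, vol.~38, pp.~A3163--A3194, 2016.

\bibitem{ggjw} A.~Gruber, M.~Gunzburger, L.~Ju, and Z.~Wang, ``A multifidelity Monte Carlo method for realistic computational budgets,'' arXiv:2206.07572, 2022.

\bibitem{survey} B.~Peherstorfer, K.~Willcox, and M.~Gunzburger, ``Survey of multifidelity methods in uncertainty propagation, inference, and optimization,'' \emph{SIAM Rev.}, vol.~60, pp.~550--591, 2018.

\bibitem{mortier} B.~Mortier, P.~Robbe, M.~Baelmans, and G.~Samaey, ``Multilevel asymptotic-preserving Monte Carlo for particle simulations,'' arXiv:2004.04071, 2020.

\bibitem{aretz} N.~Aretz, M.~Gunzburger, M.~Morlighem, and K.~Willcox, ``Multifidelity uncertainty quantification for ice sheet simulations,'' arXiv:2412.06110, 2024.

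\bibitem{stanley} M.~Stanley, T.~Coons, G.~Bomarito, P.~Leser, J.~Pribe, and J.~Warner, ``Sample correlation adjustments for robust multi-fidelity Monte Carlo under limited pilot sampling,'' arXiv:2605.23016, 2026.

\bibitem{clark} C.~H. Clark, D.~K. Hajnal, M.~Hussein, A.~Louren\c{c}o, and T.~Pryer, ``A multifidelity Monte Carlo framework for estimating expectations of photon dose functionals under uncertainty,'' arXiv:2612.03922, 2026.

\bibitem{liang} J.~Liang, ``Recursive rounding of sample size estimation for multi-fidelity Monte Carlo,'' arXiv:2607.29607, 2026.

\bibitem{ibarra} O.~H. Ibarra and C.~E. Kim, ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{J. ACM}, vol.~22, pp.~463--468, 1975.

\bibitem{hassin} R.~Hassin, ``Approximation schemes for the restricted shortest path problem,'' \emph{Math. Oper. Res.}, vol.~17, pp.~36--42, 1992.

\bibitem{hochbaum} D.~S. Hochbaum, ``A nonlinear knapsack problem,'' \emph{Oper. Res. Lett.}, vol.~17, pp.~103--110, 1995.

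\bibitem{lors} D.~H. Lorenz, A.~Orda, D.~Raz, and Y.~Shavitt, ``Efficient QoS partition and routing of unicast and multicast,'' \emph{IEEE/ACM Trans. Netw.}, vol.~14, no.~6, 2006.

\bibitem{wright} T.~Wright, ``Two optimal exact sample allocation algorithms: Sampling variance decomposition is key,'' Research Report Series (Statistics \#2016-03), U.S. Census Bureau, 2016.

\bibitem{hs} D.~S. Hochbaum and J.~G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol.~37, pp.~843--862, 1990.

\bibitem{clrs} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein, \emph{Introduction to Algorithms}, 3rd ed. MIT Press, 2009.
\end{thebibliography}

\end{document}
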